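# Basis-Free Slope Restrictions and the Limits of Root-T Inference in Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functional factor regression obtains root-$T$ inference on slope surfaces from a restriction that refers to no particular basis. We determine how far such restrictions can go. A curve is regressed on finitely many curves, which may include its own lags. We consider classes of stable Hilbert–Schmidt slopes that are invariant under a common orthogonal change of basis and leave the covariances free. Such a class admits a root-$T$ consistent estimator in $L^2$ if and only if, for each member, the ranges of the slope operators span a finite-dimensional space that contains the ranges of their adjoints. No uniformity or regularity is required of the estimator. A single estimator is asymptotically normal at all of these slopes. For static regressions and first-order autoregressions, every other invariant class admits no rate of convergence at all. We also treat restrictions that involve the covariance of a single exogenous regressor and are invariant under its rotations. Among these, the largest root-$T$ model is regression on finitely many principal components.

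## 1 Introduction

Yield curves, earnings distributions and daily electricity prices are commonly modeled as time series of functions. A linear regression between such curves is summarized by slope surfaces, and applied work needs standard errors for them. Because the covariance operator of the regressors is compact, root-$T$ inference on an entire surface requires some restriction.

Otto and Winter (2025) propose an attractive one: only finitely many factors of each regressor matter for the response. The loadings are unknown, so the restriction does not commit the researcher to a basis. They derive a root-$T$ central limit theorem and argue that it would be lost if the predictive component were infinite-dimensional. Their revision (Otto and Winter, 2026) adds an identifying condition on the slope. This raises the question of which other basis-free restrictions would work, and whether a weakest one exists.

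The available lower bounds do not answer it. Mas (2007), Crambes and Mas (2013) and Babii (2020) rule out weak limits for spectral cut-off and ridge estimators, but not for other estimators. Hall and Horowitz (2007) and Imaizumi and Kato (2018) give minimax rates over smoothness classes, and Mas and Roche (2026) give minimax prediction rates for autoregressions. There the least favorable law may change with $T$, whereas a central limit theorem concerns one law at a time. For a scalar response and several regressors, Mostafaiy (2026) shows that an unknown low rank does not reduce the information bound for regular estimators of linear functionals.

This paper gives an exact answer for restrictions on the slopes. We allow any number of lags and exogenous curves and leave the covariances free. The largest basis-free class with a root-$T$ estimator consists of the surfaces
$$\beta_j(r,s)=\chi(r)'b_j\,\chi(s),\qquad j=1,\dots,J,\tag{1}$$
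where $\chi$ is an unknown finite vector of orthonormal functions and the matrix $(b_1,\dots,b_J)$ has full row rank. Finite rank is therefore necessary for every estimator, however fast the singular values decay. It is not sufficient.

For static regressions and first-order autoregressions, the boundary is abrupt. A basis-free class with a single member outside (1) admits no rate, however slow. This holds even if the distribution of the data is known up to the choice of basis. The autoregressive case is the delicate one, because the dynamics carry variance into directions that receive almost none from the errors. We find directions that stay quiet by means of the invariant subspace theorem for compact operators (Aronszajn and Smith, 1954).

The factor model of Otto and Winter also ties the slope to the covariance of the regressor. For one exogenous regressor, we show that any root-$T$ model with the same rotational invariance is a regression on finitely many principal components. Their revised model comes close to this limit, while their 2025 assumptions exceed it.

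Several ingredients are borrowed. Estimating a dynamic subspace from lagged covariances at the root-$T$ rate goes back to Bathia, Yao and Ziegelmann (2010), and for autoregressions our estimator is close to that of Otto and Salish (2022). Wahl (2020) obtains lower bounds for principal components by rotating a fixed model. Accumulating perturbations to defeat an estimator at a single law is the method of Devroye (1983) and Antos, Györfi and Kohler (2000). Our contribution is the classification and the lower bounds behind it.

**Notations**

Let $H=L^2[0,1]$ over the reals and $(x\otimes y)h=\langle y,h\rangle x$. For operators, $\|\cdot\|$ is the Hilbert–Schmidt norm, $\|\cdot\|_{op}$ the operator norm and $A^+$ the Moore–Penrose inverse. The orthogonal projection onto $L$ is $\Pi_L$. We write KL for Kullback–Leibler divergence and TV for total variation distance. An estimator is any sequence of measurable functions of the sample.

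## 2 Regression without a preferred basis

We observe centered curves $Y_t\in H$ and $X_t=(X_{1t},\dots,X_{Jt})\in H^J$ for $t=1,\dots,T$, with
$$Y_t=\sum_{j=1}^JB_jX_{jt}+u_t=BX_t+u_t.\tag{2}$$
Each $B_j$ is a Hilbert–Schmidt operator with kernel $\beta_j$. For a known $p\in\{0,\dots,J\}$, the first $p$ regressors are the lags $X_{jt}=Y_{t-j}$. The model is *static* if $p=0$, and it is a *first-order autoregression* if $J=p=1$. All slopes are taken to be *stable*: $I-\sum_{j\le p}z^jB_j$ is invertible for complex $|z|\le1$.

**Assumption 1. (Sampling).**

(a) The process $(X_t,u_t)$ is strictly stationary and ergodic, and $\|X_t\|$, $\|u_t\|$ and $\|u_t\|\|X_t\|$ have finite second moments.

(b) $E[u_t\mid X_s,u_{s-1},\,s\le t]=0$.

(c) The operator $\Gamma=E[X_t\otimes X_t]$ is injective.

Under Assumption 1, the slope is identified by $C=E[Y_t\otimes X_t]=B\Gamma$.

Applying an orthogonal operator $U$ on $H$ to every curve turns $B$ into
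$$B^U=(UB_1U^*,\dots,UB_JU^*).$$
A class $\Theta$ of slopes is **basis-free** if $B\in\Theta$ implies $B^U\in\Theta$ for all $U$. Rank restrictions, bounds on singular values, symmetry and positive semidefiniteness are basis-free. Sobolev restrictions, as in Dette and Tang (2024), are not.

An estimator **attains the rate** $a_T\to\infty$ on $\Theta$ if $a_T\|\widehat B-B\|=O_P(1)$ under each law that satisfies Assumption 1 and has $B\in\Theta$. The implied constants may depend on the law in any way.

Define the output space and the input space of $B$ by
$$\mathcal R=\overline{\textstyle\sum_j\operatorname{ran}B_j},\qquad \mathcal S=\overline{\textstyle\sum_j\operatorname{ran}B_j^*}.$$
We call $B$ **enclosed** if $K=\dim\mathcal R<\infty$ and $\mathcal S\subseteq\mathcal R$. This is equivalent to (1), with $\chi$ a basis of $\mathcal R$. For $J=1$, it says that $B$ and $B^*$ have the same finite-dimensional range.

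## 3 Estimation

Let $\widehat\Gamma$, $\widehat C$ and $\widehat W$ be the sample means of $X_t\otimes X_t$, $Y_t\otimes X_t$ and $u_t\otimes X_t$. Then $\widehat C=B\widehat\Gamma+\widehat W$.

Let $\widehat K$ count the singular values of $\widehat C$ above $T^{-1/4}$. Let $\widehat\chi_1,\dots,\widehat\chi_{\widehat K}$ be the corresponding eigenfunctions of $\widehat C\widehat C^*$, and let $\widehat\Pi$ project onto their span. We regress $Y_t$ by least squares on the scores $\langle X_{jt},\widehat\chi_l\rangle$:
$$\widehat B=\widehat C\widehat G,\qquad \widehat G=(\widehat{\boldsymbol\Pi}\widehat\Gamma\widehat{\boldsymbol\Pi})^+.\tag{3}$$
Boldface denotes the componentwise action on $H^J$. Functional factor regression takes its loadings from the regressor side of the cross-covariances, whereas (3) takes them from the response side.

Put $\Pi=\Pi_{\mathcal R}$ and $G=(\boldsymbol\Pi\Gamma\boldsymbol\Pi)^+$, and define the linear map
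$$\Lambda(W)=WG+(B_1F^*,\dots,B_JF^*)(I-\Gamma G),\qquad F=(I-\Pi)WC^+.$$

**Theorem 1. (Enclosed slopes).** *Let Assumption 1 hold and let $B$ be enclosed.*

*(a) We have $P(\widehat K=K)\to1$ and*
$$\sqrt T(\widehat B-B)=\frac1{\sqrt T}\sum_{t=1}^T\Lambda(u_t\otimes X_t)+o_P(1).$$
*This converges weakly, in Hilbert–Schmidt norm, to a centered Gaussian element with the covariance of $\Lambda(u_t\otimes X_t)$.*

*(b) Suppose also that the $\beta_j$ are continuous and that $r\mapsto T^{-1/2}\sum_tu_t(r)X_t$ converges weakly in $C([0,1],H^J)$. Then the expansion and the convergence hold in the supremum norm of the kernels.*

The summands are martingale differences, so the limit involves no long-run variance. All proofs are in the Appendix.

## 4 Lower bounds

Fix a slope $B$ and an injective covariance operator $\Sigma$. Let the errors $u_t$ and the exogenous curves $X_{jt}$, $j>p$, all be independent $N(0,\Sigma)$, and let $Y_t$ be the stationary solution of (2). Write $P_{\Sigma,U}$ for the law of the data after $U$ has been applied to every curve.

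This law satisfies Assumption 1 with slope $B^U$. Part (c) holds because each regressor receives its own innovation with injective covariance. In the next two theorems the estimator may use $B$ and $\Sigma$, so only $U$ is unknown.

**Theorem 2. (Infinite rank).** *Let $\dim\mathcal R=\infty$. There is an injective $\Sigma$ such that, for every estimator $\widehat B$, some orthogonal $U$ satisfies*
$$\liminf_{T\to\infty}P_{\Sigma,U}\big(\sqrt T\|\widehat B-B^U\|\le m\big)=0\quad\text{for all }m.$$
*If the singular values of each $B_j$ decay faster than every power, $\Sigma$ and $U$ can be chosen so that the slope surfaces and sample paths under $P_{\Sigma,U}$ are infinitely differentiable.*

**Theorem 3. (No rate).** *Suppose that one of the following holds:*

*(a) $\mathcal S\not\subseteq\mathcal R$;*

*(b) $\dim\mathcal R=\infty$ and $B_1,\dots,B_p$ have finite rank, the latter being vacuous if $p=0$;*

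*(c) $\dim\mathcal R=\infty$ and $J=p=1$.*

*Then for every positive sequence $a_T\to\infty$ there is an injective $\Sigma$ such that, for every estimator $\widehat B$, some orthogonal $U$ satisfies*
$$\liminf_{T\to\infty}P_{\Sigma,U}\big(a_T\|\widehat B-B^U\|\le m\big)=0\quad\text{for all }m.$$

A slope that is not enclosed has $\mathcal S\not\subseteq\mathcal R$ or $\dim\mathcal R=\infty$. Theorems 1–3 therefore give the main result.

**Corollary 1. (The largest class).** *Let $\Theta$ be a basis-free class of stable slopes.*

*(a) The rate $\sqrt T$ is attainable on $\Theta$ if and only if every member is enclosed. In that case (3) is asymptotically normal throughout $\Theta$.*

*(b) In a static regression or a first-order autoregression, either $\sqrt T$ is attainable on $\Theta$ or no rate is.*

The lower bounds carry over to the supremum norm, which is stronger. They also apply to confidence bands. Taking the center of a band as the estimator shows that a band of width $O_P(1/a_T)$, for an unattainable $a_T$, has coverage with lower limit zero under some law.

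The laws in Theorem 3 need not have smooth paths. When lags are present, our laws are Gaussian linear processes with geometrically decaying coefficients, and we do not claim that they are strongly mixing.

Some case distinction is unavoidable in Theorem 3, because an exogenous regressor can reveal the basis one function at a time.

**Proposition 1. (An intermediate rate).** *Let $J=2$ and $p=1$. For an orthonormal basis $(e_n)_{n\ge0}$, let $B_1e_n=2^{-n-1}e_{n+1}$ and $B_2=e_0\otimes e_0$. One estimator satisfies*
$$\|\widehat B-B^U\|=O_P\big(2^{-\frac12\sqrt{\log_2T}}\big)$$
*under every $P_{\Sigma,U}$ with injective $\Sigma$. No estimator is root-$T$ consistent under all of these laws.*

## 5 Restrictions that involve the covariance

Consider a static regression with $J=1$. A model is now a set $\mathcal M$ of pairs $(\Gamma,B)$ with injective $\Gamma$. Call it *regressor-invariant* if $(\Gamma,B)\in\mathcal M$ implies $(U\Gamma U^*,BU^*)\in\mathcal M$ for every orthogonal $U$. The identifying assumptions of Otto and Winter have this property.

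**Theorem 4. (Principal components).** *For a regressor-invariant model $\mathcal M$, the following are equivalent.*

*(a) Some estimator is root-$T$ consistent whenever $(\Gamma,B)\in\mathcal M$, the regressors are i.i.d. $N(0,\Gamma)$, and the errors are i.i.d. centered Gaussian and independent of the regressors.*

*(b) For every $(\Gamma,B)\in\mathcal M$, the operator $B$ vanishes on all but finitely many eigenspaces of $\Gamma$.*

*A single estimator is asymptotically normal at every pair with the property in (b), provided $\sqrt T(\widehat\Gamma-\Gamma,\widehat C-C)$ has a centered Gaussian limit in Hilbert–Schmidt norm.*

Condition (b) says that the predictor envelope, in the sense of Cook, Helland and Su (2013), is finite-dimensional. Its sufficiency is standard perturbation theory (Dauxois, Pousse and Romain, 1982). Its necessity has two consequences for functional factor regression.

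First, no estimator is root-$T$ consistent under the assumptions of Otto and Winter (2025) alone. Let $(e_k)_{k\ge1}$ be the Fourier basis with $e_1\equiv1$, and take
$$\Gamma=\sum_k8^{-k}e_k\otimes e_k,\qquad b=\sum_k\pm2^{-k}e_k,\qquad Y_t=\langle b,X_t\rangle e_1+u_t.$$
The $X_t$ are i.i.d. $N(0,\Gamma)$, and the $u_t$ are independent standard normal multiples of $e_1$. Set
$$\psi=\frac{\Gamma b}{\|\Gamma b\|},\qquad f_t=\frac{\|\Gamma b\|\langle b,X_t\rangle}{\langle b,\Gamma b\rangle},\qquad\varepsilon_t=X_t-f_t\psi.$$
Then $\varepsilon_t$ is independent of $(f_t,u_t,Y_t)$, the factor is correlated with the response, and all functions are smooth. Their assumptions thus hold with one factor, reading their Assumption 3(c) as a condition on second moments. Yet the proof of Theorem 4 shows that every estimator fails for some choice of signs. The step that breaks is their Lemma 1(c), which would make $b$ proportional to $\Gamma b$.

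Second, the revised model is nearly maximal for one exogenous regressor. Assumption 2.1(d) of Otto and Winter (2026) excludes this example and places $\mathcal S$ inside the loading space $\Gamma\mathcal S$. Hence $\mathcal S=\Gamma\mathcal S$ is spanned by finitely many principal components. By Theorem 4, a regressor-invariant extension can go no further than allowing $\mathcal S$ to be a subspace of such a span.

If invariance is required only under a common rotation of all curves, a link between slope and covariance can accommodate infinite rank.

**Proposition 2. (Infinite rank with a Gaussian limit).** *Let $f(x)=e^{-1/(2x)}$ for $x>0$ and $f(x)=0$ otherwise. For any injective covariance operator $\Gamma$, consider the stationary Gaussian first-order autoregression with $B=f(\Gamma)$ and error covariance $\Gamma-B\Gamma B$. Then $B$ has infinite rank, and $\sqrt T(f(\widehat\Gamma)-B)$ has a Gaussian limit in Hilbert–Schmidt norm.*

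This is the Ornstein–Uhlenbeck process with unknown drift operator $-(2\Gamma)^{-1}$, driven by standard space-time white noise and observed at integer times. It shows that Corollary 1 needs the covariances to be free.

## 6 Conclusion

A basis-free restriction on stable slopes permits root-$T$ estimation for all covariances exactly when the output space is finite-dimensional and contains the input space. In static regressions and first-order autoregressions, nothing weaker yields any rate. For one exogenous regressor, regressor-invariant restrictions on slope and covariance stop at finitely many principal components.

The classification of slower rates remains incomplete in one case: $J\ge2$, a lag operator has infinite rank, and $\mathcal S\subseteq\mathcal R$. Theorem 2 excludes the root-$T$ rate there, and Proposition 1 shows that our Gaussian laws can then admit a slower one.

## A Appendix

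### A.1 Proof of Theorem 1

**Part (a).** The ergodic theorem gives $\widehat\Gamma\to\Gamma$. The $u_t\otimes X_t$ are stationary, ergodic, square-integrable martingale differences. Hence $\sqrt T\widehat W$ has a Gaussian limit: the martingale central limit theorem handles finite-dimensional projections, and orthogonality of the summands bounds the remainder uniformly in $T$.

Since $\Gamma$ has dense range, $\operatorname{ran}C=\mathcal R$. Since $B\widehat\Gamma$ has rank at most $K$, the $(K+1)$-th singular value of $\widehat C$ is at most $\|\widehat W\|$. Together with $\widehat C\to C$, this gives $P(\widehat K=K)\to1$. We work on this event and assume $K\ge1$, the case $K=0$ being trivial.

Put $\widehat C_K=\widehat\Pi\widehat C$. The Moore–Penrose inverse is continuous on operators of fixed finite rank. Thus $\widehat C_K^+\to C^+$, $\widehat\Pi=\widehat C\widehat C_K^+\to\Pi$ and $\widehat G\to G$ in probability. Because $(I-\Pi)B=0$,
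$$(I-\Pi)\widehat\Pi=(I-\Pi)\widehat W\widehat C_K^+.$$
Both $\|(I-\Pi)\widehat\Pi\|^2$ and $\|(I-\widehat\Pi)\Pi\|^2$ equal $K-\operatorname{tr}(\Pi\widehat\Pi)$. It follows that $\Pi(I-\widehat\Pi)\Pi=O_P(T^{-1})$, and
$$(I-\widehat\Pi)\Pi=\Pi(I-\widehat\Pi)\Pi-(I-\Pi)\widehat W\widehat C_K^+\Pi=-(I-\Pi)\widehat WC^++o_P(T^{-1/2}).\tag{4}$$

With probability tending to one, $\widehat{\boldsymbol\Pi}\widehat\Gamma\widehat G=\widehat{\boldsymbol\Pi}$. Moreover, $\mathcal S\subseteq\mathcal R$ gives $B=B\boldsymbol\Pi$. Therefore
$$\widehat B-B=\widehat W\widehat G-B\big[(I-\widehat G\widehat\Gamma)(I-\widehat{\boldsymbol\Pi})\boldsymbol\Pi\big]^*.\tag{5}$$
Inserting (4) yields $\widehat B-B=\Lambda(\widehat W)+o_P(T^{-1/2})$.

**Part (b).** For an operator whose kernel $a$ has $r\mapsto a(r,\cdot)$ continuous, put $|A|=\sup_r\|a(r,\cdot)\|$. The kernel of $A_1A_2A_3^*$ is then continuous and bounded by $|A_1|\,\|A_2\|_{op}|A_3|$.

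Here $|B|$ and $|\Pi|$ are finite, and $|\widehat W|=O_P(T^{-1/2})$. Hence $\widehat\Pi=(B\widehat\Gamma+\widehat W)\widehat C_K^+$ and $\widehat G=\widehat{\boldsymbol\Pi}\widehat G$ converge in $|\cdot|$, and (4) holds in $|\cdot|$. The product bound applied to (5) gives the expansion in the supremum norm. It also shows that $\Lambda$ is bounded from $|\cdot|$ to that norm. ∎

### A.2 Auxiliary lemmas for the lower bounds

We use Pinsker's inequality $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$ and Fano's inequality. The latter states that, for disjoint events $E_1,\dots,E_n$ with $n\ge2$ and laws $P_1,\dots,P_n,Q$,
$$\frac1n\sum_iP_i(E_i)\le\frac{\max_i\mathrm{KL}(P_i\|Q)+1}{\log n}.\tag{6}$$

Let $\Psi_0=I$ and $\Psi_n=\sum_{j\le\min(n,p)}B_j\Psi_{n-j}$. By stability, $\|\Psi_n\|_{op}$ decays geometrically. Under $P_{\Sigma,I}$, the covariance of $Y_t$ is
$$\mathcal V(\Sigma)=\sum_{n\ge0}\Psi_n\Big(\Sigma+\sum_{j>p}B_j\Sigma B_j^*\Big)\Psi_n^*\ \ge\ \Sigma.$$
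For $Q\ge0$, define
$$\mathcal G(Q)=\mathcal V\Big(Q+\sum_jB_jQB_j^*\Big)=Q+\sum_a\Phi_aQ\Phi_a^*.$$
The countably many $\Phi_a$ obtained by multiplying out are compact and have ranges in $\mathcal R$. The constant $\kappa=1+\sum_a\|\Phi_a\|_{op}^2$ is finite, and
$$\|\mathcal V(Q)\|_{op}\le\|\mathcal G(Q)\|_{op}\le\kappa\|Q\|_{op}.$$
A superscript $T$ on a law indicates the sample size.

**Lemma 1.** *Let $U$ rotate a plane $M\subset H$ by the angle $\theta$ and fix $M^\perp$. If $\Sigma\ge\sigma(\Pi_M+\sum_jB_j\Pi_MB_j^*)$ with $\sigma>0$, then*
$$\mathrm{KL}(P^T_{\Sigma,U}\|P^T_{\Sigma,I})\le\frac{(J+1)^2\,T\theta^2}{2\sigma}\operatorname{tr}\big(\Pi_M\mathcal V(\Sigma)\big).$$

*Proof.* Let $Z\in H^n$ collect $Y_{1-p},\dots,Y_T$ and the observed exogenous curves under $P_{\Sigma,I}$. Then $n\le(J+1)T$. We first bound the covariance of $Z$ from below.

By hypothesis, each $u_t$ can be written with an independent summand $\sqrt\sigma(\xi_{0t}+\sum_jB_j\xi_{jt})$, and each exogenous $X_{jt}$ with an independent summand $\sqrt\sigma\xi'_{jt}$. Here the $\xi$'s are independent standard normal vectors in $M$. Doing this for $1-p\le t\le T$ gives $Z=Z^0+\mathcal L\xi$, with $\mathcal L$ linear and $Z^0$ independent of $\xi$.

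Take $h=(y_t,x_{jt})\in M^n$. Set unobserved entries to zero, and put $x_{jt}=y_{t-j}$ for $j\le p$. Adding $x_{jt}$ to the exogenous curves and $y_t-\sum_jB_jx_{jt}$ to $u_t$ shifts $Z$ by exactly $h$. Each entry of $h$ is used at most $J+1$ times, so $h=\mathcal L\zeta$ with $\|\zeta\|^2\le(J+1)\|h\|^2/\sigma$. For $g\perp M^n$, we have $\|h\|^2=\langle\mathcal L^*(h+g),\zeta\rangle$, and hence
$$\operatorname{Var}\langle Z,h+g\rangle\ge\|\mathcal L^*(h+g)\|^2\ge\frac{\sigma\|h\|^2}{J+1}.$$

Split $Z=Z'+Z''$ with $Z'\in M^n$ and $Z''\perp M^n$. Given $Z''$, the vector $Z'$ is normal with some mean $\nu$ and covariance $\Xi$. Taking the infimum over $g$ shows that $\Xi\ge\sigma I/(J+1)$.

The rotation fixes $Z''$ and acts on $Z'$ as $I+D$. Here $I+D$ has determinant one, $\|D\|_{op}\le|\theta|$ and $\operatorname{tr}D\le0$. The divergence therefore equals
$$\tfrac12E\big[\|\Xi^{-1/2}(Z'-\nu+DZ')\|^2-\|\Xi^{-1/2}(Z'-\nu)\|^2\big]=\operatorname{tr}D+\tfrac12E\|\Xi^{-1/2}DZ'\|^2.$$
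The claim follows from $E\|Z'\|^2\le n\operatorname{tr}(\Pi_M\mathcal V(\Sigma))$. ∎

**Lemma 2.** *Let $Q$ be a compact injective operator on an infinite-dimensional real Hilbert space. For any $x_1,\dots,x_n$ and $\epsilon>0$, there is a nonzero closed $Q$-invariant subspace $L$ with $\|\Pi_Lx_i\|\le\epsilon$ for all $i$.*

*Proof.* Suppose first that the complexification of $Q$ has infinitely many eigenvalues $\lambda_m\to0$. Let $L_m$ be spanned by the real and imaginary parts of an eigenvector for $\lambda_m$. This space is invariant, and on it $Q^2=2\operatorname{Re}(\lambda_m)Q-|\lambda_m|^2I$. For fixed $x$, the bounded vectors $y_m=\Pi_{L_m}x$ thus satisfy $Q^2y_m\to0$. By injectivity, their only weak cluster point is zero. Hence $\|y_m\|^2=\langle x,y_m\rangle\to0$.

Otherwise, the Riesz decomposition gives a closed invariant subspace $L_0$ of finite codimension on which $\|Q^k\|_{op}^{1/k}\to0$. We claim that every nonzero closed invariant $L\subseteq L_0$ contains a strictly smaller one. This is the invariant subspace theorem. We recall Hilden's argument (Michaels, 1977), which works over the reals.

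If the claim fails, every nonzero vector of $L$ is cyclic for $Q|_L$. Choose an open ball $O\subset L$ such that neither $\overline O$ nor the compact set $\overline{QO}$ contains zero. By compactness, there are finitely many polynomials $q_i$ such that each point of $\overline{QO}$ is sent into $O$ by some $q_i(Q)$. Starting from $x\in O$, we find indices with
$$q_{i_k}(Q)\cdots q_{i_1}(Q)Q^kx\in O\quad\text{for every }k.$$
These vectors have norm at most $c^k\|Q^k|_L\|_{op}\|x\|\to0$ for a constant $c$, a contradiction.

Now take a maximal chain of nonzero closed invariant subspaces of $L_0$. By the claim, its intersection is $\{0\}$. The decreasing net of projections therefore converges strongly to zero. ∎

Put $\rho(v)=\max_j\max\{\|B_jv\|,\|B_j^*v\|\}$. The next lemma finds directions that matter for the slope and carry almost no variance. It is essential that $d$ does not depend on $\eta$.

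**Lemma 3.** *Assume (a), (b) or (c) of Theorem 3. For every finite-rank $A_0$ and $\epsilon>0$, there is $d>0$ with the following property. For each $\eta>0$ there are a finite-rank $A$ and a unit vector $v$ with*
$$\|A-A_0\|\le\epsilon,\qquad\rho(v)\ge d,\qquad\langle\mathcal G(AA^*)v,v\rangle\le\eta.$$

*Proof.* **Case (a).** There is a unit vector $e\perp\mathcal R$ with $\rho(e)>0$. Let $(w_m)$ be orthonormal and orthogonal to $e$ and $\operatorname{ran}A_0$. Choose $\delta\in(0,1]$ with $\delta\|A_0^*e\|\le\epsilon$, and set
$$A_m=A_0-\delta\,w_m\otimes A_0^*e,\qquad v_m=\frac{w_m+\delta e}{\sqrt{1+\delta^2}}.$$
Then $A_m^*v_m=0$. Also $\Phi_a^*e=0$, and $\Phi_a^*w_m\to0$ by compactness. Dominated convergence gives
$$\langle\mathcal G(A_mA_m^*)v_m,v_m\rangle=\sum_a\|A_m^*\Phi_a^*v_m\|^2\to0.$$
Since $\rho(v_m)\to\delta\rho(e)/\sqrt{1+\delta^2}$, we may take $d=\delta\rho(e)/2$.

**Case (b).** All $\Psi_n$ with $n\ge1$ map into one finite-dimensional space, so $\mathcal G(A_0A_0^*)$ has finite rank. Some $B_j$ has infinite rank and cannot vanish on the kernel of this operator. Take $A=A_0$, a unit vector $v$ in that kernel with $B_jv\ne0$, and $d=\rho(v)$.

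**Case (c).** By case (a), we may assume $\mathcal S\subseteq\mathcal R$. Then $B^*$ maps $\mathcal R$ into itself, and it is injective there because $\ker B^*=\mathcal R^\perp$. Lemma 2 gives a nonzero closed $B^*$-invariant $L\subseteq\mathcal R$ with $\|\Pi_LA_0\|\le\epsilon$.

Take $A=(I-\Pi_L)A_0$ and a unit vector $v\in L$. Then $A^*B^{*k}v=0$ for all $k\ge0$. The $\Phi_a$ are powers of $B$, so $\langle\mathcal G(AA^*)v,v\rangle=0$. Take $d=\|B^*v\|>0$. ∎

### A.3 Proof of Theorem 2

**Step 1: The covariance.** Let $(g_k)$ span a dense subspace of $H$, and put $\sigma_k=2^{-k}$. We construct mutually orthogonal finite-dimensional spaces $H_k$ recursively.

Given $H_1,\dots,H_{k-1}$, let $V$ be their sum and $\Sigma_{<k}=\sum_{l<k}\sigma_l\Pi_{H_l}$. By compactness, there is a finite-dimensional $V'\supseteq V$ with
$$\langle\mathcal V(\Sigma_{<k})h,h\rangle\le\sigma_k\|h\|^2\quad\text{for }h\perp V'.$$
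Let $L$ be the orthogonal complement of $V'+\sum_j(B_jV'+B_j^*V')$. Some $B_i$ has infinite rank, so $L$ contains a unit vector $v$ with $B_iv\ne0$. By compactness, $L$ also contains a unit vector $w\perp v$ with $\|B_iw\|<\|B_iv\|$. Put
$$M_k=\operatorname{span}(v,w),\qquad N_k=M_k+\sum_j(B_jM_k+B_j^*M_k),$$
$$H_k=N_k+\operatorname{span}\{(I-\Pi_V)g_k\}.$$

Then $N_k\perp V'$, $H_k\perp V$ and $\dim H_k\le4J+3$. Also $H=\bigoplus_kH_k$. Thus $\Sigma=\sum_k\sigma_k\Pi_{H_k}$ is an injective covariance operator. Since $\|\Sigma-\Sigma_{<k}\|_{op}\le\sigma_k$,
$$\langle\mathcal V(\Sigma)h,h\rangle\le(1+\kappa)\sigma_k\|h\|^2\quad\text{for }h\in N_k.\tag{7}$$

**Step 2: The rotations.** For $\theta=(\theta_k)$, let $U_\theta$ rotate each $M_k$ by $\theta_k$ and fix the orthogonal complement of these planes. These operators commute with each other and with $\Sigma$. Abbreviate $B^\theta=B^{U_\theta}$ and $P_\theta=P_{\Sigma,U_\theta}$.

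Let $\Delta_k(\tau)$ be the change in $B$ when only $M_k$ is rotated, by the angle $\tau$. Its components map into $N_k$ and vanish on $N_k^\perp$. The generator of this rotation does not commute with $B_i$, since otherwise a quarter turn would give $\|B_iw\|=\|B_iv\|$. Hence $\|\Delta_k(\tau)\|/\tau$ has a positive limit as $\tau\downarrow0$.

Fix $m$ and $n\ge2$. For large $T$, choose $\tau_k=\tau_{k,T}\to0$ with
$$\|\Delta_k(\tau_k)\|=2m/\sqrt T,\qquad k\le n.$$
Let $\theta^k$ be $\theta$ with $\tau_k$ added to coordinate $k$. The differences $B^{\theta^k}-B^\theta$ are mutually orthogonal and have norm $2m/\sqrt T$. The events $E_k=\{\sqrt T\|\widehat B-B^{\theta^k}\|\le m\}$ are therefore disjoint.

**Step 3: The divergence.** By invariance, $\mathrm{KL}(P^T_{\theta^k}\|P^T_\theta)$ does not depend on $\theta$, so take $\theta=0$. We apply the chain rule.

The initial values contribute $o(1)$, by Lemma 1 with sample size one and $\sigma=\sigma_k/(1+\|B\|^2)$. The errors and exogenous curves have covariance $\Sigma$ under both laws. By (7), the covariance of each regressor is at most $(1+\kappa)\sigma_k$ on $N_k$, and the rotation preserves $N_k$. The remaining contribution is thus
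$$\frac T{2\sigma_k}E\|\Delta_k(\tau_k)X_t\|^2\le\frac T2J(1+\kappa)\|\Delta_k(\tau_k)\|^2=2J(1+\kappa)m^2.$$

Let $\pi$ make the $\theta_k$ independent and uniform on $[0,2^{-k}]$. For $k\le n$, the law of $\theta^k$ tends to $\pi$ in total variation. Integrating (6) gives
$$\limsup_T\int P_\theta\big(\sqrt T\|\widehat B-B^\theta\|\le m\big)\,d\pi(\theta)\le\frac{2J(1+\kappa)m^2+1}{\log n}.$$
Since $n$ is arbitrary, the limit is zero. By Fatou's lemma, the first assertion holds for $\pi$-almost every $\theta$, simultaneously for all integers $m$.

**Step 4: Smoothness.** Choose $(g_k)$ so that the $l$-th left and right singular functions of every $B_j$ occur among its first $(2J+1)l$ terms. List orthonormal bases of $H_1,H_2,\dots$ in order, and let $O$ be the orthogonal operator that maps this list to the Fourier basis.

A unit vector of $H_1\oplus\dots\oplus H_k$ is sent to a trigonometric polynomial whose $q$-th derivative is bounded by a constant times $k^{q+1}$. On the support of $\pi$, orthogonality of the $N_k$ gives
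$$B^\theta=B+\sum_k\Delta_k(\theta_k),\qquad\|\Delta_k(\theta_k)\|\le2^{1-k}\|B\|.$$
With rapidly decaying singular values, the kernels of $B^{OU_\theta}$ are therefore smooth. The rotated errors and exogenous curves are smooth because $\sigma_k=2^{-k}$, and so is the response by (2). Steps 2 and 3 apply unchanged to the family $OU_\theta$. ∎

### A.4 Proof of Theorem 3

For a Hilbert–Schmidt operator $A$ on $H$, put $\Sigma_A=AA^*+\sum_jB_jAA^*B_j^*$. Then $\mathcal V(\Sigma_A)=\mathcal G(AA^*)$.

Let $\mathcal A_k$ be the set of $A$ for which there are $T\ge k$, an integer $n$ with $\log n\ge k(T+1)$, and orthogonal $U_1,\dots,U_n$ such that, for all $t\ge1$ and $i\ne l$,
$$\|U_i-I\|_{op}\le\frac1k,\qquad\mathrm{KL}(P^t_{\Sigma_A,U_i}\|P^t_{\Sigma_A,I})\le\frac tk,\qquad a_T\|B^{U_i}-B^{U_l}\|>k.\tag{8}$$
Neither the definition of these laws nor Lemma 1 requires injectivity.

**Step 1: The interior of $\mathcal A_k$ is dense.** Fix a finite-rank $A_0$ and $\epsilon>0$, and take $d$ from Lemma 3. Put $c=(J+1)^2(2\kappa+3)$. Choose, in this order:

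1. $\theta\in(0,1/k)$ with $c\theta^2\le1/k$;
2. $T\ge k$ with $a_Td\sin\theta>2k$, and $n$ with $\log n\ge k(T+1)$;
3. $\sigma>0$ with $(n+1)\sigma\le\epsilon^2$;
4. $A$ and $w_0=v$ from Lemma 3 with $\eta=\sigma$;
5. orthonormal $w_1,\dots,w_n\perp v$ with $\rho(w_i)<\frac14d\sin\theta$ and $\langle\mathcal G(AA^*)w_i,w_i\rangle\le\sigma$.

The last choice is possible by compactness. Take orthonormal $f_0,\dots,f_n\in\ker A$, and set
$$A'=A+\sqrt\sigma\sum_{i=0}^nw_i\otimes f_i.$$
Then $\|A'-A_0\|\le2\epsilon$ and $A'A'^*=AA^*+\sigma\sum_iw_i\otimes w_i$.

For $A''$ near $A'$, let $M_i=\operatorname{span}(A''f_0,A''f_i)$. Let $U_i$ rotate this plane by $\theta$, from the first vector toward the second. At $A''=A'$, we have
$$\operatorname{tr}\big(\Pi_{M_i}\mathcal G(A'A'^*)\big)\le(2+2\kappa)\sigma.$$
There we also have $U_i^*w_i=v\sin\theta+w_i\cos\theta$, and $U_l^*w_i=w_i$ for $l\ne i$. Evaluating the components of $B^{U_i}-B^{U_l}$ and their adjoints at $w_i$ gives
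$$\|B^{U_i}-B^{U_l}\|\ge\rho(v)\sin\theta-2\rho(w_i)>\tfrac12d\sin\theta.$$

The planes, the rotations and $\mathcal G(A''A''^*)$ depend continuously on $A''$. On a neighborhood of $A'$, the strict separation therefore persists, the traces are at most $(2\kappa+3)\sigma$, and
$$A''A''^*\ge A''f_0\otimes A''f_0+A''f_i\otimes A''f_i\ge\tfrac12\sigma\Pi_{M_i}.$$
Lemma 1, with $\sigma/2$ in place of $\sigma$, bounds the divergences in (8) by $ct\theta^2\le t/k$. So this neighborhood lies in $\mathcal A_k$. Finite-rank operators are dense, which completes the step.

**Step 2: The covariance.** For $x\in H$ and $\delta>0$, the set $\{A:\operatorname{dist}(x,\operatorname{ran}A)<\delta\}$ is open and dense. The operators with dense range thus form a dense $G_\delta$. By Baire's theorem, one of them belongs to every $\mathcal A_k$. Fix this $A$ and put $\Sigma=\Sigma_A$, which is injective. Write $P_U=P_{\Sigma,U}$.

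**Step 3: The basis.** Fix an estimator, and set $V_0=I$ and $T_0=1$. Given $V_{m-1}$ and $T_0,\dots,T_{m-1}$, choose an integer
$$k\ge\max\Big\{4^m(T_{m-1}+1),\ 2^{m+1}\|B\|\max_{l<m}a_{T_l}\Big\}.$$
Take $T_m=T$ and $U_1,\dots,U_n$ from (8). The events
$$E_i=\{a_{T_m}\|\widehat B_{T_m}-B^{V_{m-1}U_i}\|\le k/2\}$$
are disjoint. Divergences do not change when $V_{m-1}$ is applied to the data. By (6), some $i$ therefore has $P_{V_{m-1}U_i}(E_i)\le1/k$. Put $V_m=V_{m-1}U_i$. Since $k/2\ge m+1$,
$$P_{V_m}\big(a_{T_m}\|\widehat B_{T_m}-B^{V_m}\|\le m+1\big)\le2^{-m}.\tag{9}$$

The $T_m$ increase strictly. For $l<m$, the choice of $k$ and Pinsker's inequality show that each of
$$\|V_m-V_{m-1}\|_{op},\qquad a_{T_l}\|B^{V_m}-B^{V_{m-1}}\|,\qquad\mathrm{TV}(P^{T_l}_{V_m},P^{T_l}_{V_{m-1}})$$
is at most $2^{-m}$.

Hence $V_m$ converges in operator norm to an orthogonal $U$, and the corresponding laws converge weakly. Total variation is lower semicontinuous under weak convergence. Summing the bounds gives
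$$\mathrm{TV}(P^{T_m}_U,P^{T_m}_{V_m})\le2^{-m},\qquad a_{T_m}\|B^U-B^{V_m}\|\le1.$$
With (9), we obtain $P_U(a_{T_m}\|\widehat B_{T_m}-B^U\|\le m)\le2^{1-m}$ for every $m$. ∎

### A.5 Proof of Proposition 1

The negative statement is Theorem 2. For the positive one, put $c_n=2^{-n(n+1)/2}$. Under $P_{\Sigma,U}$,
$$C_n=E[Y_{t+n}\otimes X_{2t}]=c_n\,Ue_n\otimes U\Sigma e_0\quad\text{for }n\ge0,$$
and $C_n=0$ for $n<0$. By the Gaussian fourth-moment formula, the sample version based on $T-n$ pairs satisfies
$$E\|\widehat C_n-C_n\|^2\le\frac{E\|Y_t\|^2\operatorname{tr}\Sigma+\sum_l\|C_l\|^2}{T-n}.$$

Let $\widehat s$ and $\widehat h$ be the leading singular value and right singular function of $\widehat C_0$. Since $C_0$ has rank one, both are root-$T$ consistent, the latter up to sign. Set
$$\widehat e_n=\frac{\widehat C_n\widehat h}{c_n\widehat s},\qquad N=\Big\lfloor\tfrac12\sqrt{\log_2T}\Big\rfloor.$$
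For $n\le N$ we have $c_n\ge T^{-1/4}$. Hence, with one common sign,
$$\max_{n\le N}\|\widehat e_n\mp Ue_n\|=O_P(NT^{-1/4}).$$
The estimators $\widehat B_1=\sum_{n<N}2^{-n-1}\widehat e_{n+1}\otimes\widehat e_n$ and $\widehat B_2=\widehat e_0\otimes\widehat e_0$ do not depend on that sign. Their error is $O_P(NT^{-1/4}+2^{-N})=O_P(2^{-N})$. ∎

### A.6 Proof of Theorem 4

Let $(\mu_i,\phi_i)$ be the eigenpairs of $\Gamma$ in decreasing order.

**Necessity.** Suppose $B\phi_i\ne0$ for infinitely many $i$. Choose distinct indices $i_k$ with $\mu_{i_k}\le8^{-k}$ and $b_k=\|B\phi_{i_k}\|\in(0,1]$. Put $y_k=B\phi_{i_k}/b_k$, and give the errors the covariance $\sum_k2^{-k}y_k\otimes y_k$.

For a sign sequence $\omega$, let $U_\omega$ multiply $\phi_{i_k}$ by $\omega_k$ and fix the other eigenfunctions. It commutes with $\Gamma$, so $(\Gamma,BU_\omega)\in\mathcal M$.

Flipping $\omega_k$ moves the slope by $2b_k$. The error covariance dominates $2^{-k}y_k\otimes y_k$, so the divergence between the two laws is at most
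$$\tfrac12T\cdot4b_k^2\mu_{i_k}2^k\le2Tb_k^24^{-k}.$$
At $T_k=\lfloor4^{k-1}/b_k^2\rfloor$, their total variation distance is at most $1/2$. Averaged over independent fair signs, the probability
$$P_\omega\big(\|\widehat B_{T_k}-BU_\omega\|\ge b_k\big)$$
is therefore at least $1/4$. By the reverse Fatou lemma, its upper limit in $k$ is at least $1/4$ for some $\omega$. Since $T_kb_k^2\to\infty$, statement (a) fails.

**Sufficiency.** Let $\Pi_N$ and $\widehat\Pi_N$ project onto the first $N$ eigenfunctions of $\Gamma$ and $\widehat\Gamma$. Let $N_0$ be the least $N\ge1$ with $\mu_N>\mu_{N+1}$ and $B=B\Pi_N$. Let $\widehat N$ be the least $N\ge1$ with
$$\widehat\mu_N-\widehat\mu_{N+1}>T^{-1/4},\qquad\|\widehat C(I-\widehat\Pi_N)\|\le T^{-1/4}.$$
Estimate $B$ by $\widehat C(\widehat\Pi_{\widehat N}\widehat\Gamma)^+$, or by zero if no such $N$ exists.

Eigenvalues are root-$T$ consistent, and so is $\widehat\Pi_N$ at a positive gap. Both conditions thus hold at $N_0$ with probability tending to one. For $N<N_0$, either the gap is zero or $C(I-\Pi_N)=B(I-\Pi_N)\Gamma\ne0$. Hence $P(\widehat N=N_0)\to1$.

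For $\widehat\Gamma$ near $\Gamma$,
$$(\widehat\Pi_{N_0}\widehat\Gamma)^+=\frac1{2\pi i}\oint z^{-1}(z-\widehat\Gamma)^{-1}dz,$$
where the fixed contour encloses $\mu_1,\dots,\mu_{N_0}$ and no other point of the spectrum. This expression is differentiable in $\widehat\Gamma$, and $C(\Pi_{N_0}\Gamma)^+=B$. The delta method gives asymptotic normality. The required limit for the sample moments holds for i.i.d. Gaussian data, which proves (a). ∎

### A.7 Proof of Proposition 2

The stationary covariance is $\Gamma$. All eigenvalues of $B$ are positive, and $\|B\|_{op}<1$. For an autoregression with $\|B\|_{op}<1$ and i.i.d. errors with finite fourth moment, $\sqrt T(\widehat\Gamma-\Gamma)$ has a Gaussian limit in Hilbert–Schmidt norm (Bosq, 2000, Chapter 4).

With probability tending to one, only the values of $f$ on $[0,\|\Gamma\|_{op}+1]$ matter. We may thus replace $f$ by a compactly supported smooth function and write $f(x)=\int\varphi(s)e^{isx}ds$ with rapidly decreasing $\varphi$. For self-adjoint $D$, two applications of Duhamel's formula give
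$$\Big\|e^{is(\Gamma+D)}-e^{is\Gamma}-is\int_0^1e^{is\tau\Gamma}De^{is(1-\tau)\Gamma}d\tau\Big\|\le\tfrac12s^2\|D\|^2.$$
Integrating against $\varphi$ shows that $f(\Gamma+D)-f(\Gamma)$ is a bounded linear function of $D$ plus $O(\|D\|^2)$. The delta method completes the proof. ∎
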